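\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\K{\mathcal{K}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Id}{Id}

\title{Near-optimal deterministic oracle complexity on $\ell_p$ balls in every unknown norm, with application to robust extreme learning machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a regularized extreme learning machine means minimizing a convex loss over a ball of output weights. The loss is smooth in a norm determined by the data, and a method that only evaluates gradients does not know this norm. Self-adaptive stepsizes remove the need to know the Lipschitz constant; this paper removes the need to know the norm. We give one algorithm for minimizing a convex function on $\R^m$ over an $\ell_p$ ball, $1\le p\le\infty$. Simultaneously for every seminorm and every regular (for example, H\"older) modulus of smoothness, it matches the best deterministic first-order method designed for that seminorm and modulus, up to polylogarithmic factors in the error and in the number of oracle calls. The same holds for monotone variational inequalities with operators of bounded oscillation. The optimal rates are determined by fat-shattering widths. On a general ball our bounds involve a martingale constant, which cannot be removed. As an application, $\ell_1$-constrained regression with normalized features needs $\widetilde O(\varepsilon^{-1/3})$ gradients for every convex loss with Lipschitz derivative, such as the Huber or logistic loss, whereas the guarantee of FISTA is $O(\varepsilon^{-1/2})$. Only oracle calls are counted, not arithmetic operations.
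\end{abstract}

\section{Introduction}

An extreme learning machine (ELM) \cite{Huang} is a network with one hidden layer whose inner weights are drawn at random and then frozen. Only the output weights are fitted, so training is a convex problem. To limit overfitting, these weights are penalized or confined to an $\ell_1$ or $\ell_2$ ball. To resist outliers, Horata et al.\ \cite{Horata} replaced the squared loss by the Huber loss, and Zhang and Luo \cite{ZL} replaced it by the absolute loss.

Adegoke, Jolaoso and Oduwole \cite{AJO} treated the $\ell_1$-regularized problem as a monotone variational inequality. Their extragradient algorithm sees the data only through values of an operator $F$, and it adjusts its stepsize without knowing the Lipschitz constant of $F$. In their experiments it stops after far fewer iterations than FISTA \cite{BT}. This raises the question of how much a method can gain by adapting itself to $F$.

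The Lipschitz constant is a small part of what is unknown. If $\mathbf H$ is the output matrix of the hidden layer, each of the losses above is smooth or Lipschitz with respect to the seminorm $\beta\mapsto\|\mathbf H\beta\|_2$. The feasible set can be very thin in this seminorm, and a method built for the seminorm can exploit that. However, with $m$ hidden nodes the seminorm has about $m^2/2$ parameters, and a few gradients do not determine it.

This paper shows that it does not have to be determined. To each seminorm, Euclidean or not, we attach widths $\rho_1\ge\rho_2\ge\cdots$ of the feasible ball. For convex functions with a regular modulus of smoothness $\omega$ in that seminorm, the best deterministic error after $n$ oracle calls on an $\ell_p$ ball is
\[
n\,\omega(\rho_n/n),
\]
up to polylogarithmic factors in the error and in the number of calls. A single algorithm attains this rate without knowing the seminorm or the modulus.

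Section 2 describes the model, earlier work and the tools. Section 3 presents the algorithm and its convergence analysis. Section 4 proves the lower bounds and treats ELM training, and Section 5 concludes.

\section{Extreme learning machine (ELM)}

An ELM with $m$ hidden nodes maps an input $\boldsymbol x$ to $\sum_{j=1}^m\beta_j\sigma(\boldsymbol a_j^\top\boldsymbol x+b_j)$. Here $\sigma(s)=1/(1+e^{-s})$, the pairs $(\boldsymbol a_j,b_j)$ are fixed, and $\beta\in\R^m$ is the vector of output weights.

\subsection{Prediction problem to be considered}

Given $N$ samples, let $\mathbf H_{ij}=\sigma(\boldsymbol a_j^\top\boldsymbol x_i+b_j)$ and $A=\mathbf H/\sqrt N$. Every column of $A$ has Euclidean norm at most one. The training problem is
\begin{equation}\label{elm}
\min_{\beta\in\K} f(\beta),\qquad f(\beta)=\frac1N\sum_{i=1}^N\varphi_i\big((\mathbf H\beta)_i\big),
\end{equation}
where the convex function $\varphi_i:\R\to\R$ is the loss on the $i$th target, and $\K$ is typically an $\ell_1$ or $\ell_2$ ball.

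\subsection{A variational inequalities approach}

Let $B$ be the unit ball of a known norm on $\R^m$, and let $\K\subset B$ be a known nonempty closed convex set. The variational inequality for a monotone operator $F:\K\to\R^m$ asks for $x^*\in\K$ with $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in\K$. We measure the accuracy of $\hat x\in\K$ by
\[
\Gap(\hat x)=\sup_{x\in\K}\ip{F(x)}{\hat x-x},
\]
which for continuous $F$ vanishes exactly at the solutions. When $F(x)\in\partial f(x)$, as in \eqref{elm}, we use the error $f(\hat x)-\min_\K f$. As in \cite{NY}, the cost of a method is the number of evaluations of $F$, called oracle calls.

Several kinds of adaptation are known. The extragradient method of \cite{AJO} adapts to a Lipschitz constant, and the universal methods of \cite{Nes} adapt to a H\"older exponent. Both work in a fixed norm. AdaGrad \cite{DHS} competes with a family of quadratic regularizers. Foster, Rakhlin and Sridharan \cite{FRS} obtain regret bounded by the empirical Rademacher complexity in spaces with unconditional martingale differences (UMD spaces). For nonsmooth problems, the worst-case rates that follow from these regret bounds are no better than $k^{-1/2}$ after $k$ calls.

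Faster rates were recently found for the $\ell_1$ ball when regularity is measured in the Euclidean norm. Ouyang \cite{Ouy} proved $O(k^{-3})$ for quadratics. Bullins et al.\ \cite{BGMM} proved $\widetilde O(k^{-1})$ for Lipschitz functions, within a general study of nondual pairs of norms. Loginov et al.\ \cite{Log} used Steiner points to obtain $\widetilde O(k^{-1-2\nu})$ for $\nu$-H\"older gradients. These results concern a norm fixed in advance. For a smooth loss in \eqref{elm}, the Euclidean smoothness constant involves $\|A\|_{2\to2}^2$, which can be of order $m$. Improved bounds for an unknown matrix are available under additional structure. Liu et al.\ \cite{Liu} exploit spectral decay for quadratics and for functions with Lipschitz Hessian. Karmarkar, O'Carroll and Sidford \cite{KOS} solve $\ell_2$--$\ell_1$ matrix games with $\widetilde O(\varepsilon^{-2/3})$ separate products by $A$ and $A^\top$, an oracle stronger than ours.

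The contributions of this paper are as follows.
\begin{itemize}
\item We give an algorithm whose error bounds hold for every seminorm at once. They cover monotone operators of bounded oscillation (Theorem \ref{thm:vi}) and convex functions on $\R^m$ with any modulus of smoothness (Theorem \ref{thm:convex}).
\item For $\K=B$, each seminorm and each regular modulus, these bounds match a lower bound for deterministic methods that know the seminorm (Corollary \ref{cor:opt}). The loss consists of logarithms and a martingale constant $\kappa$ of $B$, which enters at most quadratically.
\item On $\ell_p$ balls, $\kappa$ is at most polylogarithmic in $m$, and it is independent of $m$ for fixed $1<p<\infty$. It cannot be removed for methods that query in $\K$ (Proposition \ref{prop:kappa}).
\item For \eqref{elm} on an $\ell_1$ ball with normalized columns, we obtain the rate $\widetilde O(k^{-3})$ for losses with Lipschitz derivative and $\widetilde O(k^{-1})$ for Lipschitz losses. The same rates hold on an $\ell_2$ ball with normalized rows, without any dependence on the dimension (Corollary \ref{cor:elm}).
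\end{itemize}

\subsection{Mathematical tools}

The letter $C$ denotes absolute constants. We write $\|\cdot\|_B$ for the known norm and $\|g\|_{B^\circ}=\max_{x\in B}\ip gx$ for its dual. The symbol $\|\cdot\|$ denotes a nonzero seminorm that is \emph{not} known to the algorithm, and
\[
\|g\|_*=\sup\{\ip gx:\|x\|\le1\}\in[0,\infty].
\]
The $n$th \emph{fat-shattering width} $\rho_n$ is the largest $\rho\ge0$ for which there are $h_1,\dots,h_n$ with $\|h_i\|_*\le1$ and
\begin{equation}\label{width}
[-\rho,\rho]^n\subset\big\{(\ip{h_1}x,\dots,\ip{h_n}x):x\in B\big\}.
\end{equation}
The maximum exists by compactness. The widths are nonincreasing, and $\rho_1=\max_{x\in B}\|x\|$.

For a positive semidefinite matrix $W$, let $\gamma(W)=\E\|\xi\|_B$, where $\xi$ is a centered Gaussian vector with covariance $W$. A \emph{dyadic martingale} is a finite sequence $M_j=M_{j-1}+\epsilon_jd_j$, where $M_0$ is deterministic, the $\epsilon_j$ are independent uniform signs, and $d_j$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Put $[M]=\sum_jd_jd_j^\top$. For $z\in B$ define
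\[
U(z,W)=\sup\big\{\E\,\gamma(W+[M]): M\text{ is a dyadic martingale in }B,\ M_0=z\big\}.
\]
Throughout, $\kappa\ge1$ is a number such that $U(z,0)\le\kappa$ for all $z\in B$. Both $U$ and $\kappa$ depend only on $B$.

\begin{lemma}\label{lem:U}
\begin{itemize}
\item[(i)] For an $\ell_p$ ball of any radius, one may take $\kappa=\sqrt p\,\max\{p-1,\frac1{p-1}\}$ if $1<p<\infty$. One may also take $\kappa=C\ln(2m)$ if $1\le p\le2$, and $\kappa=C\ln^{3/2}(2m)$ if $2\le p\le\infty$.
\item[(ii)] For every $B$, a finite $\kappa$ exists and $\gamma(W)\le U(z,W)<\infty$. If $z\pm d\in B$, then
\begin{equation}\label{bellman}
U(z,W)\ge\tfrac12U(z+d,W+dd^\top)+\tfrac12U(z-d,W+dd^\top).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) By scaling, let the radius be one. Let $1<p<\infty$ and $c_p=\max\{p-1,1/(p-1)\}$. Burkholder's inequality \cite{Bur} states that the square function of a real martingale has $L^p$ norm at most $c_p$ times that of its last term. Also $\gamma(W)\le\sqrt p\,(\sum_iW_{ii}^{p/2})^{1/p}$. Applying Burkholder's inequality to each coordinate gives
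\[
\E\gamma([M])\le\sqrt p\,\Big(\sum_i\E[M]_{ii}^{p/2}\Big)^{1/p}\le\sqrt p\,c_p\big(\E\|M_{\rm last}\|_p^p\big)^{1/p}\le\sqrt p\,c_p .
\]
If two norms satisfy $\|\cdot\|_B\le\|\cdot\|_{B'}\le c\|\cdot\|_B$, a constant $\kappa$ for either gives the constant $c\kappa$ for the other. Every $\ell_p$ norm is equivalent in this sense, with $c=e$, to the one whose exponent is the point of $[1+1/\ln(3m),\,1+\ln(3m)]$ nearest to $p$. This proves the other two bounds.

(ii) A finite $\kappa$ exists by (i) and the equivalence of norms. The constant martingale gives $U(z,W)\ge\gamma(W)$, and subadditivity of $\gamma$ gives $U(z,W)\le\gamma(W)+\kappa$. For \eqref{bellman}, take a first step from $z$ to $z\pm d$ and continue with arbitrary martingales from these two points.
\end{proof}

More generally, the Burkholder--Davis--Gundy inequality of \cite{Yar} bounds $\kappa$ uniformly over the finite-dimensional subspaces of any UMD space. We do not use this fact.

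The next lemma is a volumetric form of the Sauer--Shelah lemma, in the spirit of \cite{Ver}.

\begin{lemma}\label{lem:vol}
Let $\delta>0$ and $\rho_n\le\delta\le\rho_1$. If the rows of a $j\times m$ matrix $\Gamma$ have $\|\cdot\|_*$ norm at most one, then $\vol(\Gamma B)\le(4\delta)^j(\rho_1/\delta)^n$.
\end{lemma}

\begin{proof}
For a compact convex set $Q$ and a coordinate $i$, let $Q^-=\{v:v+[-\delta,\delta]\mathbf e_i\subset Q\}$, and let $Q^0$ be the projection of $Q$ that deletes coordinate $i$. Each line parallel to $\mathbf e_i$ meets $Q$ in an interval, so
\[
\vol Q\le\vol Q^-+2\delta\vol Q^0 .
\]
Each volume is taken in the space where the set lives, and a nonempty subset of $\R^0$ has volume one. Apply this inequality to $\Gamma B$ with $i=1$, to both resulting sets with $i=2$, and so on. We obtain
\[
\vol(\Gamma B)\le\sum_{S\subset\{1,\dots,j\}}(2\delta)^{j-|S|}\vol Q_S ,
\]
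where $Q_S\subset\R^S$ is symmetric and convex, possibly empty, and $Q_S+[-\delta,\delta]^S$ lies in the projection of $\Gamma B$ onto $\R^S$.

If $S\ne\emptyset$ and $\vol Q_S>0$, then $Q_S$ contains a neighborhood of the origin. Hence $\rho_{|S|}>\delta$, and so $|S|<n$. Since $\vol Q_S\le(2\rho_1)^{|S|}$, each of the $2^j$ terms is at most $(2\delta)^j(\rho_1/\delta)^n$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For every $j\times m$ matrix $\Gamma$ with $j\ge1$ and every $W\succeq0$,
\[
\det(\Gamma W\Gamma^\top)^{1/2}\le2\gamma(W)^j\vol(\Gamma B).
\]
\end{lemma}

\begin{proof}
Assume that the determinant is positive. By Markov's inequality, $\Gamma\xi\in2\gamma(W)\Gamma B$ with probability at least $1/2$. The density of $\Gamma\xi$ is at most $(2\pi)^{-j/2}\det(\Gamma W\Gamma^\top)^{-1/2}$, and $2<\sqrt{2\pi}$.
\end{proof}

\begin{lemma}\label{lem:euclid}
If $\|x\|=\|Ax\|_2$ for a matrix $A$, and $\zeta$ is a standard Gaussian vector, then
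\[
\rho_n\le\frac{\sqrt{\pi/2}}{n}\,\E\|A^\top\zeta\|_{B^\circ}.
\]
\end{lemma}

\begin{proof}
Let \eqref{width} hold with $\rho>0$, and write $h_i=A^\top u_i$ with $\|u_i\|_2\le1$. Comparing support functions gives
\[
\rho\|c\|_1\le\Big\|A^\top\sum_ic_iu_i\Big\|_{B^\circ}\qquad\text{for all }c\in\R^n.
\]
In particular, the $u_i$ are linearly independent. Let $u_i^*$ be the dual basis of their span. Since $\ip{u_i}{u_i^*}=1$, we have $\|u_i^*\|_2\ge1$. Take $c_i=\ip{\zeta}{u_i^*}$. Then $\E\|c\|_1\ge n\sqrt{2/\pi}$, and $\sum_ic_iu_i$ is the orthogonal projection of $\zeta$ onto the span. Jensen's inequality completes the proof.
\end{proof}

\section{Proposed algorithm and convergence results}

We suppose that $G=\sup_{x\in\K}\|F(x)\|_{B^\circ}$ is finite, and we work under one of the following assumptions.

\begin{assumption}\label{as1}
$F$ is monotone and has bounded oscillation: $\|F(x)-F(y)\|_*\le L$ for all $x,y\in\K$.
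\end{assumption}

\begin{assumption}\label{as2}
$F(x)\in\partial f(x)$ for a convex function $f:\R^m\to\R$, and for every $r>0$,
\[
f(x+h)+f(x-h)-2f(x)\le\omega(r)\qquad\text{for all }x\in\K\text{ and all }h\in\R^m\text{ with }\|h\|\le r .
\]
\end{assumption}

The algorithm is not given $\|\cdot\|$, $L$, $\omega$ or $G$. We call $\omega$ \emph{regular} if $\omega(r)/r$ is nondecreasing and $\omega(r)/r^2$ is nonincreasing. Examples are $\omega(r)=Lr^{1+\nu}$ with $0\le\nu\le1$, which cover Lipschitz functions and functions with H\"older or Lipschitz gradients. Regularity is not needed in this section.

\subsection{Proposed algorithm}

Iteration $s$ produces a center $z_s\in\K$ and a vector $g_s$. Define
\[
\ell_s(z)=\ip{g_s}{z_s-z},\qquad \K_t=\{z\in\K:\ell_s(z)>0\text{ for }1\le s\le t\},\qquad\K_0=\K .
\]
For $\lambda\in\R_+^t$ and $W\succeq0$, put
\[
D(\lambda,W)=\det\Big(\Id+16W\sum_{s\le t}\lambda_sg_sg_s^\top\Big).
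\]
Given $\alpha>0$, the potential at $z\in\K_t$ and its infimum are
\begin{equation}\label{potential}
\Phi_t(z)=\sup_{\lambda\ge0,\ W\succeq0}\Big\{\ln D(\lambda,W)-\sum_{s\le t}\lambda_s\ell_s(z)^2-\alpha U(z,W)\Big\},\qquad P_t=\inf_{\K_t}\Phi_t .
\end{equation}

\begin{algo}[A norm-adaptive cutting method]\label{alg}\leavevmode

\noindent\textbf{Inputs:} $\K\subset B$, the constant $\kappa$, integers $n,J\ge1$, and a point $y_0\in\K$. Set $T=1728\,nJ$ and $\alpha=6nJ/\kappa$.

\noindent\textbf{Main iterate:} For $t=1,2,\dots$ do the following.

\noindent\texttt{Step 1:} By any fixed rule, choose $z_t\in\K_{t-1}$ with $\Phi_{t-1}(z_t)\le P_{t-1}+1/144$.

\noindent\texttt{Step 2:} Compute $g_t$, using the same option in every iteration.
\begin{itemize}
\item \emph{Option I (variational inequalities).} Set $g_t=F(z_t)$.
\item \emph{Option II (minimization).} Let $v=z_t-y_{t-1}$, $y(\theta)=y_{t-1}+\theta v$ and $\psi(\theta)=\ip{F(y(\theta))}v$. If $\psi(0)\ge0$, set $y_t=y_{t-1}$ and $g_t=F(y_t)$. Otherwise, if $\psi(1)\le0$, set $y_t=z_t$ and $g_t=F(y_t)$. In the remaining case, bisect $[0,1]$ $J$ times to find $\theta_0$ and $\theta_1=\theta_0+2^{-J}$ with $\psi(\theta_0)<0\le\psi(\theta_1)$. Set $y_t=y(\theta_0)$, and let $g_t$ be the convex combination of $F(y(\theta_0))$ and $F(y(\theta_1))$ that is orthogonal to $v$.
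\end{itemize}

\noindent\texttt{Step 3:} If $\K_t=\emptyset$ or $t=T$, stop.

\noindent\textbf{Output:} In Option I, $\hat x=\sum_{s\le t}\pi_sz_s$, where the probability vector $\pi$ minimizes $\max_{x\in\K}\sum_s\pi_s\ell_s(x)$. In Option II, $\hat x=y_t$.
\end{algo}

All queries lie in $\K$. Option I makes at most $T$ oracle calls, and Option II at most $T(J+2)$. Thus $n$ sets the budget and $J$ is a number of bits of precision.

We first check that Step 1 can be carried out. For $I\subset\{1,\dots,t\}$, let $\Gamma_I$ be the matrix with rows $g_s^\top$, $s\in I$. Sylvester's determinant identity and the expansion in principal minors give
\begin{equation}\label{minors}
D(\lambda,W)=\sum_I16^{|I|}\det(\Gamma_IW\Gamma_I^\top)\prod_{s\in I}\lambda_s ,
\end{equation}
where the empty set contributes $1$. Hence $D$ is nondecreasing in $W$, and it is a polynomial in $\lambda$ with nonnegative coefficients.

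\begin{lemma}\label{lem:finite}
For $z\in\K_t$ we have $-\alpha\kappa\le\Phi_t(z)<\infty$.
\end{lemma}

\begin{proof}
The choice $\lambda=0$, $W=0$ gives the lower bound. By \eqref{minors} and Lemma \ref{lem:gauss}, $\ln D$ grows at most logarithmically in $\|\lambda\|_1+\gamma(W)$. The terms subtracted in \eqref{potential} grow at least linearly in this quantity, because $\ell_s(z)>0$ and $U(z,W)\ge\gamma(W)$.
\end{proof}

\begin{remark}
The ingredients are related to earlier methods as follows.
\begin{itemize}
\item[-] The first two terms in \eqref{potential} are modeled on the dual of the maximal inscribed ellipsoid problem, which underlies the cutting-plane method of \cite{TKE}. The additional supremum over $W$ is what replaces the dimension $m$ by the widths $\rho_n$.
\item[-] $U$ is a Bellman function in the sense of Burkholder. Such functions were used to design online algorithms in \cite{FRS}.
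\item[-] The line search takes the place of inertial extrapolation. This way of accelerating goes back to Nemirovski \cite{Nem}; see also \cite{BL} for line searches combined with cutting planes.
\end{itemize}
\end{remark}

\subsection{Convergence results}

We show that every cut raises the potential by a fixed amount. We then bound the potential from above in terms of an arbitrary seminorm.

\begin{lemma}\label{lem:progress}
If $\K_{t+1}\ne\emptyset$, then $P_{t+1}\ge P_t+1/144$.
\end{lemma}

\begin{proof}
Let $z=z_{t+1}$, $g=g_{t+1}$ and $z'\in\K_{t+1}$. Put $c=(z+z')/2\in\K_t$ and $d=(z-z')/2$. We claim that
\begin{equation}\label{midpoint}
\Phi_t(c)+\tfrac1{144}\le\tfrac12\Phi_t(z)+\tfrac12\Phi_{t+1}(z').
\end{equation}
Since $\Phi_t(c)\ge P_t$ and $\Phi_t(z)\le P_t+1/144$, this gives $\Phi_{t+1}(z')\ge P_t+1/144$, which proves the lemma.

Fix $\lambda\in\R^t_+$ and $W\succeq0$. For $s\le t$ let $u_s=\ip{g_s}d/\ell_s(c)$. Then
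\[
\ell_s(z)=(1-u_s)\ell_s(c),\qquad\ell_s(z')=(1+u_s)\ell_s(c),
\]
so $|u_s|<1$. Define
\[
W'=W+dd^\top,\qquad\lambda_s^\pm=\lambda_s\frac{2\pm u_s}{2\mp u_s},\qquad q=\sum_{s\le t}\lambda_s\ip{g_s}d^2 .
\]
We test $\Phi_t(z)$ with $(\lambda^+,W')$ and $\Phi_{t+1}(z')$ with $((\lambda^-,\mu),W')$, where the weight $\mu\ge0$ of the new cut is chosen below.

Since $\lambda_s^+\lambda_s^-=\lambda_s^2$, the Cauchy--Schwarz inequality in \eqref{minors} yields
\begin{equation}\label{p1}
\ln D(\lambda,W)\le\ln D(\lambda,W')\le\tfrac12\ln D(\lambda^+,W')+\tfrac12\ln D(\lambda^-,W').
\end{equation}
For $|u|\le1$,
\[
\frac12\Big[(1-u)^2\frac{2+u}{2-u}+(1+u)^2\frac{2-u}{2+u}\Big]=1-u^2\,\frac{2-u^2}{4-u^2}\le1-\frac{u^2}3 .
\]
Consequently
\begin{equation}\label{p2}
\tfrac12\sum_s\lambda_s^+\ell_s(z)^2+\tfrac12\sum_s\lambda_s^-\ell_s(z')^2\le\sum_s\lambda_s\ell_s(c)^2-\frac q3 .
\end{equation}
By \eqref{bellman}, \eqref{p1} and \eqref{p2}, the average of the two test values with $\mu=0$ exceeds the value of $(\lambda,W)$ at $c$ by at least $q/3$. If $q\ge1/48$, this excess is at least $1/144$.

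Suppose now that $q<1/48$. Let
\[
S=(16W')^{1/2},\qquad Z=\Id+\sum_{s\le t}\lambda_s^-Sg_sg_s^\top S .
\]
Since $S^2\succeq16dd^\top$, there is a vector $w$ with $d=Sw$ and $\|w\|_2^2\le1/16$. Since $\lambda_s^-\le3\lambda_s$, we have $w^\top Zw\le1/16+3q\le1/8$. Therefore
\[
\ip gd^2=\ip{Sg}w^2\le\tfrac18\,(Sg)^\top Z^{-1}(Sg).
\]
Note that $\ell_{t+1}(z')=2\ip gd>0$, and take $\mu=1/(8\ip gd^2)$. Then
\[
\frac{D((\lambda^-,\mu),W')}{D(\lambda^-,W')}=1+\mu\,(Sg)^\top Z^{-1}(Sg)\ge2,\qquad\mu\,\ell_{t+1}(z')^2=\frac12 .
\]
This choice raises the average of the test values by at least $\frac12(\ln2-\frac12)>1/144$.

In both cases the excess is at least $1/144$. Taking the supremum over $(\lambda,W)$ proves \eqref{midpoint}.
\end{proof}

From now on we write
\begin{equation}\label{delta}
a=864\,\kappa,\qquad\delta=\max\{\rho_n,\,2^{-J}\rho_1\}.
\end{equation}
The next lemma says that a point can satisfy all the cuts with a margin only if the cuts vary considerably, and that this holds in every seminorm.

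\begin{lemma}\label{lem:master}
Suppose that the algorithm performs $T$ iterations, and that some $x\in\K$ satisfies $\ell_t(x)\ge\varepsilon_t>0$ for all $t\le T$, where $\varepsilon_1\ge\dots\ge\varepsilon_T\ge4aG2^{-J}$. Then
\[
V:=\sum_{t=1}^{T-1}\frac{\|g_{t+1}-g_t\|_*}{\varepsilon_t}\ \ge\ \frac{nJ}{a\delta}.
\]
\end{lemma}

\begin{proof}
We may assume that $V<\infty$. Since $x\in\K_T$, Lemmas \ref{lem:finite} and \ref{lem:progress} give
\begin{equation}\label{lowerPhi}
\Phi_T(x)\ge\frac T{144}-\alpha\kappa=6nJ .
\end{equation}

To bound $\Phi_T(x)$ from above, consider a nonempty set $I=\{i_1<\dots<i_j\}$. For $l<j$, put $b_l=\|g_{i_{l+1}}-g_{i_l}\|_*/\varepsilon_{i_l}$. The triangle inequality and the monotonicity of $\varepsilon_t$ give $\sum_{l<j}b_l\le V$.

Row operations that preserve volume turn $\Gamma_I$ into the matrix with rows $g_{i_{l+1}}-g_{i_l}$ for $l<j$, and last row $g_{i_j}$. On $B$, the last row takes values in $[-G,G]$. We normalize the other rows and apply Lemma \ref{lem:vol}; if one of them vanishes, the volume is zero. This gives
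\[
\frac{\vol(\Gamma_IB)}{\prod_{t\in I}\varepsilon_t}\le\frac{2G}{\varepsilon_T}\,2^{nJ}\prod_{l<j}(4\delta b_l).
\]
Write $\gamma=\gamma(W)$. By Lemma \ref{lem:gauss} and the inequality $4s\le e^{3s/2}$ for $s\ge0$,
\begin{align*}
\frac{4^j\det(\Gamma_IW\Gamma_I^\top)^{1/2}}{\prod_{t\in I}\varepsilon_t}
&\le\frac{4aG}{\varepsilon_T}\,2^{nJ}\Big(\frac{4\gamma}a\Big)^j\prod_{l<j}(4a\delta b_l)\\
&\le2^{(n+1)J}\exp\Big(\frac{3T\gamma}{2a}+\frac{3a\delta V}2\Big)=:Q .
\end{align*}
The number $Q\ge1$ does not depend on $I$. Hence \eqref{minors} implies
\[
D(\lambda,W)\le Q^2\prod_{t\le T}(1+\lambda_t\varepsilon_t^2)\le Q^2\exp\Big(\sum_{t\le T}\lambda_t\ell_t(x)^2\Big).
\]
Now $3T/a=\alpha$, $\gamma\le U(x,W)$ and $2(n+1)\ln2\le3n$. Substitution in \eqref{potential} yields $\Phi_T(x)\le3nJ+3a\delta V$. Together with \eqref{lowerPhi}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:vi}
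Option I makes at most $CnJ$ oracle calls. For every seminorm and every $L$ for which Assumption \ref{as1} holds, with $\delta$ as in \eqref{delta},
\[
\Gap(\hat x)\le C\kappa\big(L\delta+2^{-J}G\big).
\]
\end{theorem}

\begin{proof}
Let $t$ be the last iteration and $\varepsilon=\max_{x\in\K}\min_{s\le t}\ell_s(x)$. By the minimax theorem, $\max_{x\in\K}\sum_s\pi_s\ell_s(x)=\varepsilon$. Monotonicity gives $\ip{F(x)}{z_s-x}\le\ell_s(x)$, so $\Gap(\hat x)\le\varepsilon$.

If $\varepsilon\le4aG2^{-J}$, we are done. Otherwise $\K_t\neq\emptyset$, so $t=T$, and Lemma \ref{lem:master} applies with $\varepsilon_s=\varepsilon$ for all $s$. Since $V\le TL/\varepsilon$, we obtain $\varepsilon\le1728\,aL\delta$.
\end{proof}

\subsection{Accelerated convergence result}

\begin{theorem}\label{thm:convex}
Option II makes at most $CnJ^2$ oracle calls. For every seminorm and every $\omega$ for which Assumption \ref{as2} holds, with $\delta$ as in \eqref{delta},
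\[
f(\hat x)-\min_\K f\le Cn\,\omega\Big(\frac{3456\,\kappa\delta}n\Big)+C(n+\kappa)2^{-J}G .
\]
\end{theorem}

\begin{proof}
Put $\eta=4G2^{-J}$. In each of the three cases of Option II,
\begin{equation}\label{ls1}
f(y_t)\le f(y_{t-1}),\qquad\ip{g_t}{z_t-y_t}\ge0,\qquad\ip{g_t}{y_{t-1}-y_t}\ge0 .
\end{equation}
The last two inequalities hold by construction. The first follows from convexity and $\ip{F(y_t)}{y_{t-1}-y_t}\ge0$. Moreover,
\begin{equation}\label{ls2}
f(x)\ge f(y_t)+\ip{g_t}{x-y_t}-\eta\qquad\text{for all }x\in\R^m .
\end{equation}
Only the bisection case needs proof. Inequality \eqref{ls2} holds with $F(y_t)$ in place of $g_t$. For $y'=y(\theta_1)$, two uses of convexity give
\[
f(x)\ge f(y_t)+\ip{F(y')}{x-y_t}-\ip{F(y')-F(y_t)}{y'-y_t}.
\]
The last inner product is at most $\eta$, because $\|y'-y_t\|_B\le2^{1-J}$. So \eqref{ls2} holds with $F(y')$ as well, and hence with the convex combination $g_t$.

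Let $x^*$ minimize $f$ over $\K$, and put $\Delta_t=f(y_t)-f(x^*)$. This sequence is nonincreasing, and $\Delta_1\le2G$. We may assume that its last term exceeds $8aG2^{-J}$, since otherwise the theorem holds. By \eqref{ls1} and \eqref{ls2},
\[
\ell_t(x^*)\ge\ip{g_t}{y_t-x^*}\ge\Delta_t-\eta\ge\Delta_t/2>0 .
\]
Thus the algorithm performs all $T$ iterations, and Lemma \ref{lem:master} applies with $\varepsilon_t=\Delta_t/2$.

We now estimate $V$. Let $r>0$ and $\|h\|\le r$. From \eqref{ls2} and the last inequality of \eqref{ls1},
\begin{align*}
f(y_t+h)&\ge f(y_{t+1})+\ip{g_{t+1}}h-\eta,\\
f(y_t-h)&\ge f(y_t)-\ip{g_t}h-\eta .
\end{align*}
Add these inequalities, use Assumption \ref{as2}, and take the supremum over $h$. We get
\[
r\|g_{t+1}-g_t\|_*\le\omega(r)+2\eta+\Delta_t-\Delta_{t+1}.
\]
Since $\sum_{t<T}(\Delta_t-\Delta_{t+1})/\Delta_t\le\ln(\Delta_1/\Delta_T)\le J$, it follows that
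\[
\frac{nJ}{a\delta}\le V\le\frac2r\Big(\frac{T(\omega(r)+2\eta)}{\Delta_T}+J\Big).
\]
Choose $r=4a\delta/n=3456\,\kappa\delta/n$. The left-hand side then equals $4J/r$, and therefore
\[
\Delta_T\le\frac TJ\big(\omega(r)+2\eta\big)=1728\,n\big(\omega(r)+2\eta\big).\qedhere
\]
\end{proof}

\begin{remark}[Special cases]
If $B$ is the Euclidean unit ball and $\|\cdot\|=\|\cdot\|_2$, then $\rho_n\le n^{-1/2}$. Theorem \ref{thm:convex} recovers the classical rate $n^{-(1+3\nu)/2}$ up to logarithms. If $B$ is the $\ell_1$ ball and $\|\cdot\|=\|\cdot\|_2$, it recovers the exponent $1+2\nu$ of \cite{Log}, with larger logarithmic factors. If the kernel of the seminorm has codimension $d$, then $\rho_{d+1}=0$. With $n=d+1$, the bound of Theorem \ref{thm:vi} then decreases like $2^{-J}$ at a cost of $O(dJ)$ calls, although the kernel is unknown.
\end{remark}

\section{Optimality and applications}

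\subsection{Comparison of algorithms}

We compare Algorithm \ref{alg} with all deterministic methods, including those that know the seminorm, query outside $\K$, and receive function values. The connection between fat shattering and lower bounds is due to Srebro and Sridharan \cite{SS}. The proof below adapts the resisting oracle and local smoothing of Guzm\'an and Nemirovski \cite{GN}.

\begin{theorem}\label{thm:lower}
Let $\K=B$, and fix a seminorm. Consider a deterministic method that makes fewer than $n$ oracle calls and returns $\hat x\in B$.
\begin{itemize}
\item[(i)] For every $L>0$, some $F$ satisfying Assumption \ref{as1} gives $\Gap(\hat x)\ge L\rho_n/8$.
\item[(ii)] For every regular $\omega$, with $\omega(0)=0$, some $f$ satisfying Assumption \ref{as2} gives
\[
f(\hat x)-\min_Bf\ge\frac{n\,\omega(\rho_n/n)}{400(2+\ln n)} .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Assume that $\rho=\rho_n>0$, and let $\Gamma$ have as rows vectors $h_1,\dots,h_n$ satisfying \eqref{width}. Put $\chi=\rho/(20n)$ and $q=2+\ln n$. For a convex function $\phi$ on $\R^n$ that is $1$-Lipschitz for $\|\cdot\|_\infty$, define
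\[
\widetilde\phi(v)=\min_w\big\{\phi(v+w)+\|w\|_q^2/\chi\big\}.
\]
This function is convex and $1$-Lipschitz for $\|\cdot\|_\infty$, and $\phi-\chi/4\le\widetilde\phi\le\phi$. Every minimizer satisfies $\|w\|_\infty\le\chi$. Hence $\widetilde\phi$ is determined near $v$ by the values of $\phi$ within $\ell_\infty$ distance $2\chi$ of $v$.

We use $\|u\|_q\le e\|u\|_\infty$ and the smoothness inequality for $q\ge2$ \cite{BCL},
\[
\|w+u\|_q^2+\|w-u\|_q^2\le2\|w\|_q^2+2(q-1)\|u\|_q^2 .
\]
Let $w$ be a minimizer for $v$, and test $\widetilde\phi(v\pm u)$ with $w\mp u$. Together with the Lipschitz bound, this shows that for $\|u\|_\infty\le r$,
\begin{equation}\label{smooth}
\widetilde\phi(v+u)+\widetilde\phi(v-u)-2\widetilde\phi(v)\le15q\chi\min\{(r/\chi)^2,\,r/\chi\}.
\end{equation}
In particular, $\widetilde\phi$ is differentiable.

Let $\tau=L/2$ in case (i) and $\tau=\omega(\chi)/(15q\chi)$ in case (ii). Denote the queries by $x_1,\dots,x_{n-1}$, adding unused ones if necessary, and let $x_n=\hat x$. Given $x_t$, choose an unused index $i_t$ that maximizes $|\ip{h_i}{x_t}|$, and a sign $s_t$ with $s_t\ip{h_{i_t}}{x_t}\ge0$. Answer according to $\tau\widetilde\phi_t\circ\Gamma$, where
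\[
\phi_t(v)=\max_{j\le t}\,(s_jv_{i_j}-4j\chi).
\]
Within $\ell_\infty$ distance $2\chi$ of $\Gamma x_t$, no later term exceeds the $t$th term. Hence all answers agree with $f=\tau f_0$, where $f_0=\widetilde\phi_n\circ\Gamma$.

By \eqref{width}, some $x^\circ\in B$ has $s_j\ip{h_{i_j}}{x^\circ}=-\rho$ for all $j$. Let $\bar x=(\hat x+x^\circ)/2$. Since $4n\chi+\chi/4\le\rho/4$,
\[
f_0(x^\circ)\le-\rho,\qquad f_0(\hat x)\ge-\rho/4,\qquad f_0(\bar x)\ge-3\rho/4 .
\]

In case (i), $\|\nabla f_0\|_*\le1$, so $F=\nabla f$ satisfies Assumption \ref{as1}. Moreover,
\[
\Gap(\hat x)\ge\ip{F(\bar x)}{\hat x-\bar x}=\ip{F(\bar x)}{\bar x-x^\circ}\ge f(\bar x)-f(x^\circ)\ge L\rho/8 .
\]

In case (ii), regularity gives $\omega(r)\ge\omega(\chi)\min\{(r/\chi)^2,r/\chi\}$. By \eqref{smooth} and $\|\Gamma h\|_\infty\le\|h\|$, the function $f$ satisfies Assumption \ref{as2}. Its error is at least $3\tau\rho/4=n\omega(\chi)/q$, and $\omega(\chi)\ge\omega(\rho/n)/400$.
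\end{proof}

Combining the upper and lower bounds gives the main conclusion of the paper.

\begin{corollary}[Near-optimality in every seminorm]\label{cor:opt}
Let $\K=B$. Fix a seminorm, together with a constant $L$ or a regular modulus $\omega$. Suppose that some deterministic method, which may depend on these data, guarantees accuracy $\varepsilon$ on the corresponding class with fewer than $n$ oracle calls. Then Algorithm \ref{alg}, which does not depend on them, guarantees
\begin{align*}
\Gap(\hat x)&\le C\kappa\big(\varepsilon+2^{-J}(L\rho_1+G)\big)&&\text{in $CnJ$ calls under Assumption \ref{as1}},\\
f(\hat x)-\min_Bf&\le C\kappa^2\big(\varepsilon\ln(2n)+2^{-J}(\omega(\rho_1)+nG)\big)&&\text{in $CnJ^2$ calls under Assumption \ref{as2}}.
\end{align*}
On every $\ell_p$ ball one may take $\kappa=C\ln^{3/2}(2m)$. For fixed $1<p<\infty$ one may take $\kappa$ independent of $m$.
\end{corollary}

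\begin{proof}
Theorem \ref{thm:lower} gives $L\rho_n\le8\varepsilon$ in the first case and $n\omega(\rho_n/n)\le C\varepsilon\ln(2n)$ in the second. A regular modulus satisfies $\omega(cr)\le\max\{c,c^2\}\,\omega(r)$ for $c>0$. Hence
\[
n\,\omega(3456\,\kappa\delta/n)\le C\kappa^2\big(n\,\omega(\rho_n/n)+2^{-J}\omega(\rho_1)\big).
\]
Now apply Theorems \ref{thm:vi} and \ref{thm:convex} and Lemma \ref{lem:U}.
\end{proof}

The next result shows that the dependence on $\kappa$ is necessary.

\begin{proposition}\label{prop:kappa}
Let $k\ge2$ and $m=(8k)^k$, and let $\K=B$ be the unit $\ell_1$ ball of $\R^m$. Consider a deterministic method that is not given the seminorm and makes fewer than $k$ oracle calls, all in $\K$. There are a seminorm with $\rho_n\le C\ln^{3/2}(2k)/n$ for all $n$, and a convex function that is $1$-Lipschitz in this seminorm and has $G\le1$, on which the error of the method is at least $1/2$.
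\end{proposition}

\begin{proof}
Write $b=8k$ and $x(S)=\sum_{i\in S}x_i$. Let $x^1,\dots,x^{k-1}$ be the queries and $x^k$ the output, and let $S_0=\{1,\dots,m\}$. Given $x^t$, divide $S_{t-1}$ into $b$ equal parts, and let $S_t$ be a part with $\sum_{i\in S_t}|x^t_i|\le1/b$. Define
\[
f(x)=\max_{1\le t\le k}\big(-x(S_t)-3t/b\big).
\]
At $x^t$, every later term is strictly smaller than the $t$th term. So the answer at $x^t$ depends only on $S_1,\dots,S_t$, and the construction is consistent. We have $f(x^k)\ge-(3k+1)/b\ge-1/2$. At the coordinate vector supported on $S_k$, the value of $f$ is at most $-1$. Clearly $G\le1$.

Let $l=\lceil\log_2k\rceil$, and put $S_t=\emptyset$ for $t>k$. Define a matrix $A$, with rows indexed by the dyadic subintervals $I$ of $\{1,\dots,2^l\}$, by
\[
(Ax)_I=\sqrt{l+1}\,\sum_{t\in I}x(S_t\setminus S_{t+1}).
\]
Each interval $\{t,\dots,2^l\}$ is a disjoint union of at most $l+1$ dyadic intervals. Thus $|x(S_t)|\le\|Ax\|_2$, and $f$ is $1$-Lipschitz in this seminorm. The matrix $A$ has $k$ distinct nonzero columns, each of norm $l+1$. Hence $\E\|A^\top\zeta\|_\infty\le(l+1)\sqrt{2\ln(2k)}$, and Lemma \ref{lem:euclid} gives the bound on $\rho_n$.
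\end{proof}

In this example one may take $\kappa=Ck\ln k$. Choose $J=\lceil3\log_2k\rceil$, and let $n$ be a small multiple of $k/J^2$. If Theorem \ref{thm:convex} held with $\kappa^{1-c}$ in place of $\kappa$ for a fixed $c\in(0,1]$, its error bound would tend to zero as $k\to\infty$. Proposition \ref{prop:kappa} rules this out.

\subsection{Training of ELM based on Algorithm \ref{alg}}

Suppose that, for some $0\le\nu\le1$, the convex losses in \eqref{elm} satisfy
\begin{equation}\label{loss}
\varphi_i(s+r)+\varphi_i(s-r)-2\varphi_i(s)\le L|r|^{1+\nu}\qquad(s,r\in\R).
\end{equation}
This holds with $\nu=1$ for the squared, Huber and logistic losses. It holds with $\nu=0$ for the absolute, hinge and quantile losses. The following result applies to any nonzero matrix $\mathbf H$, and the algorithm knows neither $\mathbf H$ nor the losses.

\begin{corollary}\label{cor:elm}
Assume \eqref{loss} and one of the following.
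\begin{itemize}
\item[(a)] $B=\{\|\beta\|_1\le R\}$, and the columns of $A$ have Euclidean norm at most one, as in every sigmoid ELM. Put $\kappa=C\ln(2m)$ and $\Theta=R\ln^{3/2}(2m)$.
\item[(b)] $B=\{\|\beta\|_2\le R\}$. Put $\kappa=\sqrt2$ and $\Theta=R\|A\|_F$.
\end{itemize}
For every nonempty closed convex $\K\subset B$ and $J\ge\log_2(2n)$, Option II uses at most $CnJ^2$ subgradients of $f$ and returns $\hat\beta\in\K$ with
\[
f(\hat\beta)-\min_\K f\le\frac{CL\,\Theta^{1+\nu}}{n^{1+2\nu}}+C(n+\kappa)2^{-J}G .
\]
\end{corollary}

\begin{proof}
By \eqref{loss} and Jensen's inequality, Assumption \ref{as2} holds with $\|h\|=\|Ah\|_2$ and $\omega(r)=Lr^{1+\nu}$. The expectation $\E\|A^\top\zeta\|_{B^\circ}$ is at most $R\sqrt{2\ln(2m)}$ in case (a) and at most $R\|A\|_F$ in case (b). Lemma \ref{lem:euclid} gives $\kappa\rho_j\le C\Theta/j$ for all $j$, so $\kappa\delta\le C\Theta/n$. Apply Theorem \ref{thm:convex}.
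\end{proof}

Take $J$ logarithmic in $(n+\kappa)(1+G/\varepsilon)$. Accuracy $\varepsilon\le L\Theta^{1+\nu}$ then requires
\[
\widetilde O\big((L\Theta^2/\varepsilon)^{1/3}\big)\ \text{ calls if }\nu=1,\qquad\widetilde O\big(L\Theta/\varepsilon\big)\ \text{ calls if }\nu=0 .
\]
The guarantees of FISTA and of the subgradient method have the exponents $1/2$ and $2$. In case (b), $\|A\|_F^2$ is the mean squared norm of the rows of $\mathbf H$. For rows of bounded norm, the bound therefore does not depend on $m$ or $N$.

\begin{remark}[Penalized form]
Case (a) also covers the minimization of $f(\beta)+\lambda\|\beta\|_1$, $\lambda\ge0$, when a bound $R$ on the $\ell_1$ norm of a minimizer is known. Minimize $f(\beta)+\lambda s$ over $\{(\beta,s):\|\beta\|_1\le s\le R\}$, which lies in the $\ell_1$ ball of radius $2R$ in $\R^{m+1}$. The linear term does not affect Assumption \ref{as2}, so $\lambda$ enters only through $G$.
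\end{remark}

\section{Conclusion}

On $\ell_p$ balls, knowledge of the norm in which a convex function is smooth is worth only polylogarithmic factors to a deterministic first-order method. For every seminorm and regular modulus, the fat-shattering widths determine the optimal rate up to such factors, and one algorithm attains all these rates. The same conclusion holds for monotone operators of bounded oscillation. For robust ELM training, this improves the exponents guaranteed by FISTA and the subgradient method while using only values of $F$.

Two questions remain open. First, we have not bounded the arithmetic cost of Step 1, so the results do not imply a faster running time. Second, for Lipschitz monotone operators that are not gradients, Theorem \ref{thm:vi} uses only the oscillation of $F$. The result of \cite{Log} for a known Euclidean norm suggests that a rate of order $\rho_n^2$ may be possible there, and we do not know whether it can be attained without knowing the norm.

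\end{document}
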